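# The size of the contextual advantage in multi-task learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bowles, Wright, Farkas, Killoran and Schuld showed that noncontextual multi-task models that encode a zero-sum bias cannot fit certain data exactly. We ask how much predictive performance this can cost. We compare noncontextual models with *faithful* quantum models, in which indistinguishable mixtures of inputs have the same density matrix. If a faithful model encoding the bias has chance-corrected accuracy $\alpha$ on a zero-sum problem, then the supremum over noncontextual models encoding the bias is at least $\alpha^2$. Our main construction shows that this square law is optimal up to a logarithmic factor, for every number of label values, even against noncontextual models that ignore the bias. For $m$ noiseless binary tasks, the largest factor by which faithful models can outperform noncontextual ones is $m^{1/4+o(1)}$, whereas for unrestricted models it is $(1+o(1))\sqrt{m/(2\ln m)}$. With a growing number of label values, we give an explicit problem that a faithful model fits exactly, but on which every noncontextual model has asymptotically at least the Kullback–Leibler error of a uniform guess, about $0.42$ nats per task. All results concern the best models in a class, without regard to the cost of training.

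## 1 Introduction

A limit on the expressivity of a model class matters for learning only to the extent that it shows up in the error. A class may be unable to represent the data exactly and still contain a model whose predictions are almost perfect. When a quantum resource is proposed as a source of expressivity, we should therefore ask how well the best model without that resource performs.

Bowles et al. [1] proposed generalised contextuality [2] as such a resource. They studied multi-task models whose predictions obey a linear conservation law, as the payoffs of a zero-sum game do. For three binary tasks, they proved that the convex hull of the predictions of a noncontextual model obeying the law cannot strictly contain a certain hexagon. They argued that this may harm generalisation, and asked how such constraints affect learning when payoffs take more values [1, Section 9.1]. To our knowledge, the size of the effect has remained open.

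The usual tools do not measure it. Noncontextuality inequalities, such as those of [3, 4], fix a list of operational equivalences in advance. In [1] each model has its own equivalences, which an arbitrarily small change in its predictions can alter. An error bound must hold for all of these lists at once. Rank separation [5] avoids fixing the equivalences, but its known applications concern exact statistics. The memory separations of [6, 7] concern sequence models and other notions of contextuality.

Our first step is to show that, as far as performance is concerned, noncontextuality amounts to a bound on the linear dimension of a model's internal states (Section 3). Such a bound limits the information that can be stored [8]. Together with standard arguments for random access codes [9], this gives the asymptotically exact worst-case accuracy of noncontextual models on noiseless binary problems (Section 4).

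That worst case says little about quantum theory, since a classical lookup table can be contextual in the sense of [1]. We therefore also consider quantum models whose density matrices respect the equivalences between preparations, just as the ontic distributions of a noncontextual model must. We call these *faithful*, and show that their advantage is at most quadratic. The inequality behind this is the pretty good measurement argument of König and Terhal [10], which Boddu, Jain and Lin [11] used for one-way communication. What we add is that the resulting simulator can be made noncontextual while encoding the bias.

Our main technical result is an example showing that the square cannot be improved beyond a logarithm (Section 5). It uses hypercontractivity, following work in communication complexity [12, 13], together with a uniform sampling argument that keeps the number of tasks essentially minimal. This is what fixes the exponent $1/4$. In Section 6 we adapt the distributed cross-entropy problem of Kretschmer et al. [14] to obtain an explicit game with a constant gap in generalisation error. We close with some open questions in Section 7.

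## 2 Contextuality and performance of multi-task models

In this section we recall the framework of [1] and fix our figures of merit. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.1 Zero-sum learning problems

Inputs $x$ are drawn from a distribution $\mathcal D$ on a Borel set $\mathcal X$ in Euclidean space. There are $m\ge2$ tasks, with labels in a set $\mathcal Y=-\mathcal Y$ of $L\geq 2$ real numbers. A *behaviour* $v=(v^k(y))$ is a list of $m$ probability distributions on $\mathcal Y$. A *model* is a measurable assignment of a behaviour $v_x$ to each input.

Let $B$ be the set of behaviours satisfying the zero-sum condition
$$\sum_{k=1}^m\sum_{y\in\mathcal Y}y\,v^k(y)=0 .$$
The uniform behaviour $u$ lies in the relative interior of $B$, and the linear span of $B$ has dimension
$$R=m(L-1).$$
The span of all behaviours has dimension $R+1$. A model *encodes the bias* if $v_x\in B$ for all $x$.

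> **Problem 2.1 (Zero-sum learning problem).** The label of task $k$ at input $x$ has distribution $g_x^k$, where $g_x\in B$ for all $x$. Find a model $v$ that predicts these labels for $x\sim\mathcal D$. The problem is *noiseless* if every $g^k_x$ is a point mass, and *binary* if $\mathcal Y=\{\pm1\}$.

### 2.2 Figures of merit

On a random task, a label sampled from the model agrees with the true label with probability
$$p(v)=\frac1m\sum_{k,y}\mathbb E_x\,g^k_x(y)v^k_x(y).$$
We define the *score* and the *gain* as
$$\alpha(v)=\frac{Lp(v)-1}{L-1},\qquad \Gamma(v)=\frac1m\sum_{k,y}\mathbb E_x\,g^k_x(y)\ln\big(Lv^k_x(y)\big).$$
Both vanish for the uniform guess. The generalisation error used in [1] is
$$\frac1m\sum_k\mathbb E_x\,D_{\rm KL}(g^k_x\Vert v^k_x)=\Gamma(g)-\Gamma(v),$$
so the gain is the amount of error that the model saves over a uniform guess. From $\ln z\le z-1$ we have
$$\Gamma(v)\le (L-1)\alpha(v).\tag{1}$$

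### 2.3 Noncontextual models and faithful quantum models

An *ontological model* of $v$ consists of probability densities $\mu_x(\lambda)$ and response behaviours $\xi(\lambda)$ such that $v_x=\int \mu_x(\lambda)\xi(\lambda)\,d\lambda$.

> **Definition 2.2 (Noncontextual model).** A model is noncontextual if it has an ontological model such that
>
> (P) every finite relation $\sum_i c_iv_{x_i}=0$ implies $\sum_ic_i\mu_{x_i}=0$;
>
> (E) every $\xi(\lambda)$ lies in the affine hull of $\{v_x:x\in\mathcal X\}$.

This is the definition of [1, Section 3] in linear form. Separating the positive and negative coefficients of a relation in (P) gives a pair of operationally equivalent mixtures of preparations. Likewise, a pair of equivalent mixtures of effects is, up to scale, an affine function that vanishes on every $v_x$. Condition (E) says that these functions also vanish on every $\xi(\lambda)$.

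A *quantum model* has the form $v^k_x(y)=\operatorname{tr}(\rho_xM_{y|k})$, for states and measurements on a finite-dimensional Hilbert space. On a finite input set, every model can be written this way using diagonal matrices [1, Appendix A]. We single out the quantum models that obey the analogue of (P).

> **Definition 2.3 (Faithful quantum model).** A quantum model is faithful if $\sum_i c_iv_{x_i}=0$ implies $\sum_ic_i\rho_{x_i}=0$.

Equivalently, the tasks are tomographically complete for the encoded states (compare [15]). The trine measurements of [1], with qubit states in their plane, are an example. Faithfulness is a real restriction, and we do not claim that it holds for the circuits trained in [1].

For a given problem, we write $\alpha_{\rm NC}$ and $\Gamma_{\rm NC}$ for the suprema of the score and gain over noncontextual models that encode the bias. We write $\alpha_{\rm Q}$ and $\Gamma_{\rm Q}$ for the suprema over faithful quantum models that encode the bias.

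## 3 Limits of the contextual advantage

### 3.1 Summary of main results

We begin with the general limit.

> **Theorem 3.1 (Square law).** Every zero-sum learning problem satisfies
> $$\alpha_{\rm NC}\ge\alpha_{\rm Q}^2,\qquad \Gamma_{\rm NC}\ge\frac{\alpha_{\rm Q}^2}{4}\ge\frac{\Gamma_{\rm Q}^2}{4(L-1)^2}.$$

Our main result is that the first inequality is optimal up to a logarithm, for every $L$.

> **Theorem 3.2 (Saturating the square law).** Let $L\ge2$ and $r\ge\max(2,\ln L)$ be integers, let $d=Lr$, and let $m$ be even with $2L^2d^2\le m\le 8L^2d^2$. There is a noiseless zero-sum problem with $m$ tasks and $L$ label values such that:
>
> (a) some faithful quantum model of dimension $d$ encodes the bias and has
> $$c\sqrt{\ln L/r}\le\Gamma\le(L-1)\alpha\le C\sqrt{\ln L/r}\,;$$
>
> (b) every noncontextual model, whether or not it encodes the bias, has
> $$\Gamma\le(L-1)\alpha\le C\,\frac{\ln L\,\ln d}{d}.$$
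>
> In particular, $\alpha_{\rm NC}\le C\alpha_{\rm Q}^2\ln(2/\alpha_{\rm Q})$.

For noiseless binary problems, where $m$ is necessarily even, we can also express the advantage in terms of the number of tasks.

> **Theorem 3.3 (Worst case for noncontextual models).**
>
> (a) As $m\to\infty$, uniformly over noiseless binary zero-sum problems,
> $$\alpha_{\rm NC}\ge(1-o(1))\sqrt{\frac{2\ln m}{m}},\qquad\Gamma_{\rm NC}\ge(1-o(1))\sqrt{\frac{\ln m}{m}}.$$
>
> (b) For every even $m$ there is such a problem on which every noncontextual model and every faithful quantum model, whether or not it encodes the bias, has
> $$\Gamma\le\alpha\le\frac{\sqrt{2\ln(m+1)}}{\sqrt m-1}.$$

An unrestricted model attains score $1$ on any noiseless problem. Its largest advantage in score on these problems is therefore a factor $(1+o(1))\sqrt{m/(2\ln m)}$. For faithful quantum models the exponent is halved.

> **Corollary 3.4 (Largest advantage of faithful models).** For large even $m$, the supremum of $\alpha_{\rm Q}/\alpha_{\rm NC}$ over noiseless binary zero-sum problems with $m$ tasks lies between
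> $$c\,\frac{m^{1/4}}{\ln m}\qquad\text{and}\qquad C\Big(\frac{m}{\ln m}\Big)^{1/4}.$$
> The same holds for $\Gamma_{\rm Q}/\Gamma_{\rm NC}$.

*Proof.* By Theorem 3.1, the two ratios are at most $\alpha_{\rm NC}^{-1/2}$ and $2\Gamma_{\rm NC}^{-1/2}$. Theorem 3.3(a) then gives the upper bounds. For the lower bounds, take $L=2$ and $r=\lfloor\sqrt{m/32}\rfloor$ in Theorem 3.2. ∎

### 3.2 Linking noncontextuality to rank

The *rank* of an ontological or quantum model is the dimension of the real span of its states $\mu_x$ or $\rho_x$. Under (P), or under faithfulness, the state is a linear function of $v_x$. The rank is then at most $R+1$, and at most $R$ if the model encodes the bias.

The following consequence of low rank is known from general probabilistic theories [8, Corollary 2].

> **Lemma 3.5 (Low rank limits storage).** If an ontological model has rank at most $K$, there is a probability density $\nu$ with $\mu_x\le K\nu$ for every $x$. If a quantum model has rank at most $K$, there is a state $\sigma$ with $\rho_x\le K\sigma$ for every $x$.

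*Proof.* Let $s$ be the rank. The closure of $\{\mu_x\}$ is a compact set of states in an $s$-dimensional space. Choose $\mu_1,\dots,\mu_s$ in it with the largest absolute determinant. By Cramer's rule, $\mu_x=\sum_ic_i\mu_i$ with $|c_i|\le1$. Hence $\mu_x\le\sum_i\mu_i$, and we take $\nu=\frac1s\sum_i\mu_i$. The quantum case is identical. ∎

In the other direction, low rank is all that is needed to approximate a noncontextual model.

> **Lemma 3.6 (Low rank suffices).** Suppose $v$ has an ontological model of rank at most $R$ whose responses all lie in $B$. Then $v$ is a uniform limit of noncontextual models that encode the bias.

*Proof.* Let $s$ be the rank and let $R'=\min(R,|\mathcal X|)$. We first raise the rank to $R'$. Choose inputs $x_1,\dots,x_s$ whose densities form a basis, and further distinct inputs $x_{s+1},\dots,x_{R'}$. For each of the latter, create a new ontic state with response $u$, and mix it into that input's density with arbitrarily small positive weight. Now $\mu_{x_1},\dots,\mu_{x_{R'}}$ form a basis of the span of all the densities.

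Next we perturb the responses. Choose bounded functions $\phi_i$ with $\int\phi_i\mu_{x_j}=\delta_{ij}$. Let $e_1,\dots,e_{R-1}$ be a basis of the span of $B-u$, and put $e_R=0$. For small $\delta>0$,
$$\zeta(\lambda)=u+\delta\sum_{i\le R'}\phi_i(\lambda)e_i$$
lies in $B$ for every $\lambda$. The vectors $\int\mu_{x_j}\zeta=u+\delta e_j$ are linearly independent.

Let $v'$ be the model with responses $\xi'=(1-t)\xi+t\zeta$. The Gram determinant of $v'_{x_1},\dots,v'_{x_{R'}}$ is a polynomial in $t$ that is nonzero at $t=1$. It is therefore nonzero for arbitrarily small $t>0$. For such $t$, the map $\mu\mapsto\int\mu\,\xi'$ is injective on the span of the densities, which gives (P).

If $R'=R$, the affine hull of the behaviours $v'_x$ contains $B$, which gives (E). If $R'<R$, then $\mathcal X=\{x_1,\dots,x_{R'}\}$ and all the behaviours $v'_x$ are linearly independent. In that case the ontological model with $\lambda=x$ and $\xi(x)=v'_x$ satisfies both (P) and (E). ∎

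The score is continuous under uniform limits. So is the gain, provided that the probabilities of the limiting model are bounded away from zero.

### 3.3 Bounding faithful quantum models

We now prove Theorem 3.1. The proof applies to any quantum model of rank at most $R$. It therefore also covers every model on $q$ qubits with $4^q\le R$, faithful or not.

Consider such a model, with score $\alpha$, and let $\rho=\mathbb E_x\rho_x$. Almost every $\rho_x$ is supported on the support of $\rho$. We replace the others by $\rho$ and restrict to this support. The pretty good measurement gives the kernel
$$\mu_x(x')=\operatorname{tr}\big(\rho_x\,\rho^{-1/2}\rho_{x'}\rho^{-1/2}\big),$$
which is a probability density in $x'$ with respect to $\mathcal D$. We take $x'$ as the ontic state, with response $(1-t)u+tg_{x'}\in B$ for some $t\in(0,1]$. Call the resulting model $w$. Since $\mu_x$ is linear in $\rho_x$, the rank is at most $R$ and Lemma 3.6 applies.

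Let $T$ be the operator on $L^2(\mathcal D)$ with this kernel. It is a symmetric Markov operator, and
$$\langle f,Tf\rangle=\big\Vert\rho^{-1/4}\,\mathbb E_x[f(x)\rho_x]\,\rho^{-1/4}\big\Vert_{\rm HS}^2 .\tag{2}$$
Thus $0\le T\le I$ and $T^2\le T$. Put
$$f_{ky}(x)=g^k_x(y)-\frac1L,\qquad S=\frac1m\sum_{k,y}\langle f_{ky},Tf_{ky}\rangle .$$
Then $w^k_x(y)=1/L+t\,Tf_{ky}(x)$. Since $\sum_yf_{ky}=0$, we have $\alpha(w)=tLS/(L-1)$.

Writing $N_{ky}=M_{y|k}-I/L$, the quantum score satisfies
$$\frac{L-1}{L}\alpha=\frac1m\sum_{k,y}\operatorname{tr}\big(\mathbb E_x[f_{ky}\rho_x]\,N_{ky}\big).$$
By (2) and the Cauchy–Schwarz inequality,
$$\Big(\frac{L-1}{L}\alpha\Big)^2\le \frac Sm\sum_{k,y}\Vert\rho^{1/4}N_{ky}\rho^{1/4}\Vert^2_{\rm HS}\le\frac Sm\sum_{k,y}\operatorname{tr}(\rho N_{ky}^2)\le S\,\frac{L-1}L .$$
The last step uses $\sum_yN_{ky}^2=\sum_yM_{y|k}^2-I/L\le(1-1/L)I$. Hence $LS/(L-1)\ge\alpha^2$, and the choice $t=1$ proves the bound on the score.

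For the gain, take $t=1/(2(L-1))$, so that $Lw^k_x(y)\ge1/2$. We use $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$. We also use that any $L$ numbers $h_y$ with sum zero satisfy $\max_yh_y^2\le(1-1/L)\sum_yh_y^2$. Applying this to $h_y=Tf_{ky}(x)$ and using $T^2\le T$, we get
$$\Gamma(w)\ge tLS-t^2L(L-1)S=\frac{LS}{4(L-1)}\ge\frac{\alpha^2}4 .$$
Together with (1), this proves Theorem 3.1. ∎

## 4 Learning noiseless binary games

In this section we prove Theorem 3.3. We identify a binary behaviour with its vector of expectation values, and call a vector in $\{\pm1\}^m$ *balanced* if its entries sum to zero.

### 4.1 The median game

Each of $m$ players names an independent uniform number in $[0,1]$, and the input $x$ lists these numbers. The $m/2$ players with the highest numbers receive $+1$ and the others receive $-1$. The payoff vector $y(x)$ is then uniform on the balanced vectors.

We show that every ontological or quantum model of rank at most $m+1$ obeys the bound in (b). To use the random access code argument of [9], we couple the payoffs to independent signs. Draw $\epsilon$ uniformly from $\{\pm1\}^m$. Obtain $y$ by flipping a uniformly chosen set of $|\sum_k\epsilon_k|/2$ entries of the majority sign, and then draw $x$ conditionally on $y(x)=y$.

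The law of $(\epsilon,y)$ is invariant under permutations and under a global change of sign. Hence $y$ is uniform on the balanced vectors, and $\mathbb E[\epsilon\,|\,y]=\kappa y$ with
$$\kappa=\frac{\mathbb E\,\epsilon\cdot y}{m}=1-\frac{\mathbb E|\sum_k\epsilon_k|}{m}\ge1-\frac1{\sqrt m}.$$

Let $Z$ be the ontic state or the quantum system, and let $\hat y_k$ be the label returned for task $k$. By Lemma 3.5, the state of $Z$ given $\epsilon$ has relative entropy at most $\ln(m+1)$ to a fixed state. Independence of the $\epsilon_k$, data processing and Pinsker's inequality now give
$$\ln(m+1)\ge I(\epsilon;Z)\ge\sum_kI(\epsilon_k;Z)\ge\frac12\sum_k(\mathbb E\,\epsilon_k\hat y_k)^2=\frac{\kappa^2}2\sum_k(\mathbb E\,y_k\hat y_k)^2\ge\frac{\kappa^2m\alpha^2}{2}.$$
With (1), this proves (b).

### 4.2 A noncontextual model for every game

Fix a balanced vector $y$. Let $w_1,\dots,w_N$ be independent uniform balanced vectors, and put
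$$a_N=\frac1m\,\mathbb E\max_{i\le N}w_i\cdot y .$$
This does not depend on $y$. We claim that, for $N\le m$ and $N\to\infty$,
$$a_N\ge(1-o(1))\sqrt{2\ln N/m}.\tag{3}$$

Indeed, $w_1\cdot y=4j-m$ with probability $\binom{m/2}{j}^2/\binom m{m/2}$. For large $m$ and $|4j-m|\le3\sqrt{m\ln m}$, Stirling's formula bounds this below by $cm^{-1/2}e^{-(4j-m)^2/2m}$. Consequently,
$$\Pr[w_1\cdot y\ge s\sqrt m]\ge ce^{-(s+1)^2/2}\qquad\text{for }0\le s\le\sqrt{2\ln m}.$$
For $s=\sqrt{2\ln N}-2$, the product of this probability and $N$ tends to infinity. The maximum is therefore at least $s\sqrt m$ with probability $1-o(1)$. Its negative part has expectation at most $\mathbb E|w_1\cdot y|=O(\sqrt m)$, and (3) follows.

Now take any noiseless binary zero-sum problem, with labels $y(x)$. Draw $J$ independent lists of $N$ uniform balanced vectors, where $JN\le m$. On input $x$, choose a list uniformly, and take as the ontic state its first entry with the largest inner product with $y(x)$. The response is $t$ times that entry, for some $t\in(0,1]$. There are at most $m=R$ ontic states, so Lemma 3.6 applies.

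The behaviour at $x$ is $t\,h(x)$, where $h(x)$ is an average of $J$ independent sign vectors. By symmetry each has mean $a_Ny(x)$. Averaged over the lists, the score is thus $ta_N$, and $\mathbb E\,h_k(x)^2\le a_N^2+1/J$. Taking $t=J=1$ and $N=m$ proves the bound on the score.

For $t<1$ we have $\ln(1+z)\ge z-z^2/(1-t)$ whenever $z\ge-t$. Some choice of lists therefore has
$$\Gamma\ge ta_N-\frac{a_N^2+1/J}{1-t}.$$
Take $N=J=\lfloor\sqrt m\rfloor$. Then $1/J=o(a_N)$ by (3). Also $a_N\to0$, by Section 4.1 applied to this construction. Letting $t\to1$ sufficiently slowly completes the proof of Theorem 3.3. ∎

## 5 A game that saturates the square law

We now prove Theorem 3.2. The idea is to use labels that a quantum state predicts well, but which are even functions of the input. A classical memory of logarithmic size then has no linear correlation to exploit.

### 5.1 The game

The input $x$ is uniform on the unit sphere of $\mathbb R^d$. Split $\mathbb R^d$ into $L$ coordinate blocks of dimension $r$, with projectors $\Pi_j$ indexed by $j\in\mathcal Y$. Let $n=m/2$, draw $O_1,\dots,O_n$ independently from the Haar measure on $SO(d)$, and put $\Pi_{kj}=O_k\Pi_jO_k^{T}$. For $k\le n$, the payoffs are
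$$y_k(x)=\arg\max_j\;x^T\Pi_{kj}\,x,\qquad y_{n+k}(x)=-y_k(x).$$
Ties have probability zero and are broken in a fixed order. This is a noiseless zero-sum problem. We show that some choice of the $O_k$ has the required properties.

We will use the following bound. If $z$ is a standard Gaussian vector, $A$ is real symmetric and $|\theta|\,\Vert A\Vert_{\rm op}\le1/4$, then
$$\ln\mathbb E\exp\big(\theta(z^TAz-\operatorname{tr}A)\big)\le2\theta^2\Vert A\Vert_{\rm HS}^2.\tag{4}$$
It follows by diagonalising $A$ and using $-\frac12\ln(1-2a)-a\le2a^2$ for $|a|\le1/4$.

### 5.2 The quantum model

We use the amplitude encoding $\rho_x=xx^T$. Task $k\le n$ is answered by measuring $\{\Pi_{kj}\}_j$, and task $n+k$ by the same measurement with the outcome negated. The observables sum to zero, so the bias is encoded by the measurement-based method of [1].

The model is almost surely faithful. For a nonzero symmetric $A$, the function $O\mapsto\operatorname{tr}(AO\Pi_jO^T)$ is analytic on the connected group $SO(d)$. It is not identically zero, since otherwise every $r$ eigenvalues of $A$ would sum to zero, and $0<r<d$. Its zero set is therefore null. It follows that each new task almost surely enlarges the span of the projectors until they span all symmetric matrices. This happens because $n\ge d(d+1)/2$.

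The probability assigned to the true label is distributed as $(1+W)/L$, where
$$W=L\max_j x^T\Pi_jx-1\ge0 .$$
Put $\beta=\sqrt{\ln L/r}\le1$. In Appendix A we check that
$$c\beta\le\mathbb EW\le(\mathbb EW^2)^{1/2}\le C\beta.\tag{5}$$
Now $(L-1)\alpha=\mathbb EW$, and by the Cauchy–Schwarz inequality
$$\Gamma=\mathbb E\ln(1+W)\ge\mathbb E\frac W{1+W}\ge\frac{(\mathbb EW)^2}{\mathbb EW+\mathbb EW^2}\ge c\beta .$$
This proves (a).

### 5.3 Bounding noncontextual learning models

Inner products and norms of functions now refer to the uniform probability measure on the sphere. Let $\mathcal F$ be the set of functions $F$ with $0\le F\le d^5$ and $\mathbb E_xF=1$. Define
$$s_{kj}(x)=L\,\mathbf 1[y_k(x)=j]-1,\qquad\Phi_k(F)=\max_j\,\langle F,s_{kj}\rangle .$$
Each $s_{kj}$ is even, with mean zero and squared norm $L-1$.

Consider any noncontextual model. By Lemma 3.5 we can write $\mu_x(\lambda)=\nu(\lambda)G_\lambda(x)$ with $0\le G_\lambda\le R+1$. Since $R+2\le mL\le8L^3d^2\le d^5$, the function
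$$F_\lambda=\frac{1+G_\lambda}{1+\mathbb E_xG_\lambda}$$
belongs to $\mathcal F$. Using $\langle1,s_{kj}\rangle=0$, $\int\nu\,\mathbb E_xG_\lambda\,d\lambda=1$ and $\Phi_{n+k}=\Phi_k$, we obtain
$$
\begin{aligned}
(L-1)\alpha&=\int\nu(\lambda)\,(1+\mathbb E_xG_\lambda)\,\frac1m\sum_{k,j}\xi^k(j|\lambda)\,\langle F_\lambda,s_{kj}\rangle\,d\lambda\\
&\le2\sup_{F\in\mathcal F}\frac1n\sum_{k\le n}\Phi_k(F).
\end{aligned}\tag{6}
$$
The right-hand side no longer depends on the model or on its operational equivalences. We bound it first for a fixed $F$ and then uniformly.

> **Lemma 5.1 (A fixed density).** Every $F\in\mathcal F$ satisfies $\mathbb E_{O_k}\Phi_k(F)\le C\ln L\,\ln d/d$.

*Proof.* Write $F^{(\ell)}$ for the component of $F$ in the spherical harmonics of degree $\ell$. Beckner's inequality [16] states that such a harmonic $H$ satisfies $\Vert H\Vert_q\le(q-1)^{\ell/2}\Vert H\Vert_2$ for $q\ge2$. Take $q=5\ln d$, with conjugate exponent $q'$. Then $\Vert F\Vert_{q'}\le d^{5/q}=e$, and Hölder's inequality applied to $\langle F,F^{(\ell)}\rangle$ gives
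$$\Vert F^{(\ell)}\Vert_2\le e\,(5\ln d)^{\ell/2}.\tag{7}$$
We split $s_{kj}=s^{(2)}_{kj}+s^{(\ge4)}_{kj}$ and treat the two parts separately.

*Degree two.* The harmonics of degree two are the forms $x^TAx$ with $A$ symmetric and traceless, and
$$\Vert x^TAx\Vert_2^2=\frac{2\Vert A\Vert^2_{\rm HS}}{d(d+2)}.\tag{8}$$
The function $s_{kj}$ is invariant under orthogonal maps within each block of task $k$, and under permutations of the blocks other than $j$. Hence $s^{(2)}_{kj}$ is a multiple of $q_{kj}=Lx^T\Pi_{kj}x-1$. By symmetry $\langle s_{kj},q_{kj}\rangle=\mathbb EW$, and (8) gives $\Vert q_{kj}\Vert_2^2=2(L-1)/(d+2)$.

With the traceless matrix $A=\mathbb E_x[F\,xx^T]-I/d$, we therefore have
$$\langle F,s^{(2)}_{kj}\rangle=\frac{L(d+2)}{2(L-1)}\,\mathbb EW\cdot\operatorname{tr}(A\Pi_{kj}).\tag{9}$$
Moreover $\Vert A\Vert_{\rm HS}^2=\langle F^{(2)},x^TAx\rangle$, so (7) and (8) give $\Vert A\Vert_{\rm HS}\le C\ln d/d$. We may assume that $A\neq0$.

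The projector $\Pi_{kj}$ is distributed as the projector $\Pi$ onto the column span of a $d\times r$ standard Gaussian matrix $G$. Rotation invariance gives $\mathbb E[GG^T|\,\Pi]=d\,\Pi$. Take $\theta=\beta/(4\Vert A\Vert_{\rm HS})$. By Jensen's inequality and (4),
$$\mathbb E\,e^{\theta d\operatorname{tr}(A\Pi_{kj})}\le\mathbb E\,e^{\theta\operatorname{tr}(AGG^T)}\le e^{2r\theta^2\Vert A\Vert^2_{\rm HS}}=L^{1/8}.$$
Summing over $j$ and applying Jensen's inequality again,
$$\mathbb E\max_j\,d\operatorname{tr}(A\Pi_{kj})\le\frac{9\ln L}{8\theta}=\frac92\Vert A\Vert_{\rm HS}\sqrt{r\ln L}.$$
The fraction in (9) is at most $2d$. With (5), we conclude that
$$\mathbb E\max_j\langle F,s^{(2)}_{kj}\rangle\le C\beta\,\frac{\ln d}{d}\sqrt{r\ln L}=C\,\frac{\ln L\,\ln d}d .$$

*Higher degrees.* As $d\ge4$, the spaces of harmonics are absolutely irreducible and pairwise inequivalent representations of $SO(d)$. Their dimensions satisfy $N_\ell\ge\binom{d+\ell-2}{\ell}$. This binomial coefficient increases with $\ell$ and is at least $(d-1)^\ell/\ell!$. Schur orthogonality gives
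$$\mathbb E\,\langle F,s^{(\ge4)}_{kj}\rangle^2=\sum_{\ell=4,6,\dots}\frac{\Vert F^{(\ell)}\Vert_2^2\,\Vert s^{(\ell)}_{kj}\Vert_2^2}{N_\ell}\le(L-1)\sup_{\ell=4,6,\dots}\frac{\Vert F^{(\ell)}\Vert_2^2}{N_\ell}.$$
For $\ell=4,6,8$, the last ratio is at most $C(\ln d/d)^4$ by (7). For $\ell\ge10$ it is at most $Cd^{-5}$, because $\Vert F\Vert_2^2\le d^5$. Bounding a maximum by a Euclidean norm,
$$\mathbb E\max_j\langle F,s^{(\ge4)}_{kj}\rangle\le CL\Big(\frac{\ln d}d\Big)^2=C\,\frac{\ln d}{r}\cdot\frac{\ln d}{d}.$$
Since $\ln d=\ln L+\ln r\le2r$, this is at most $C\ln d/d$. Adding the two parts proves the lemma. ∎

> **Lemma 5.2 (All densities at once).**
> $$\mathbb E\sup_{F\in\mathcal F}\frac1n\sum_{k\le n}\big(\Phi_k(F)-\mathbb E\Phi_k(F)\big)\le4L\sqrt{\frac{5\ln d}n}.$$

*Proof.* By continuity in $L^2$, we may replace $\mathcal F$ by a countable dense subset. We use Maurer's vector contraction inequality [17]. It states that, for vectors $b_k(F)\in\mathbb R^L$, a function $\psi$ that is $1$-Lipschitz in the Euclidean norm, and independent uniform signs,
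$$\mathbb E\sup_F\sum_k\epsilon_k\psi(b_k(F))\le\sqrt2\;\mathbb E\sup_F\sum_{k,j}\epsilon_{kj}b_{kj}(F).$$
We apply symmetrisation, followed by this inequality with $\psi=\max$. The left-hand side of the lemma is then at most
$$\frac{2\sqrt2}n\,\mathbb E\sup_F\langle F,Z\rangle,\qquad Z(x)=\sum_{k\le n}\sum_j\epsilon_{kj}s_{kj}(x).$$
For every $x$ we have $\sum_js_{kj}(x)^2=L(L-1)$, so $\mathbb E_\epsilon e^{\theta Z(x)}\le e^{\theta^2nL^2/2}$. For every $F\in\mathcal F$, Jensen's inequality gives $e^{\theta\langle F,Z\rangle}\le d^5\,\mathbb E_xe^{\theta Z(x)}$. Hence
$$\mathbb E\sup_F\langle F,Z\rangle\le\inf_{\theta>0}\Big(\frac{5\ln d}\theta+\frac{\theta nL^2}2\Big)=L\sqrt{10\,n\ln d},$$
which proves the lemma. ∎

Since $n\ge L^2d^2$, the two lemmas show that the right-hand side of (6) has expectation at most $C\ln L\,\ln d/d$. We can therefore fix $O_1,\dots,O_n$ for which this bound holds and the quantum model is faithful. With (1), this proves (b).

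Finally, let $\alpha_0$ be the score of the quantum model. By (a),
$$\frac{c\ln L}{(L-1)d}\le\alpha_0^2\le\frac Cd .$$
Part (b) now gives $\alpha_{\rm NC}\le C\alpha_0^2\ln d\le C\alpha_0^2\ln(2/\alpha_0)$. The last expression is increasing on $(0,1]$, and $\alpha_0\le\alpha_{\rm Q}$. This completes the proof of Theorem 3.2. ∎

The proof of (b) applies to any classical memory with fewer than $d^5$ states. For $L=2$ it thus gives a one-way communication problem, under a product distribution, in which a $d$-dimensional quantum message achieves bias $\Omega(d^{-1/2})$, while $4\log_2d$ classical bits achieve only $O(\ln d/d)$. The squaring of the bias in the simulation of [11] is therefore also necessary, up to a logarithm.

## 6 Zero-sum games with many payoffs

For bounded $L$, Theorem 3.1 shows that a constant gain for faithful models forces a constant gain for noncontextual ones. This fails when $L$ grows, as the choice $r=\lceil\ln L\rceil$ in Theorem 3.2 shows. Here we give an explicit example in which the quantum model makes no error at all. It is a version of the cross-entropy problem of [14], with a small set of measurements.

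### 6.1 The game

Let $d\ge2$ be a power of two, and take $L=d$ and $m=2(d+1)$. There are $d+1$ mutually unbiased bases $\{|e_{ky}\rangle\}_{y\in\mathcal Y}$ of $\mathbb C^d$, and their statistics determine any density matrix [18]. The input $x$ is a uniform unit vector in $\mathbb C^d$. Player $k\le d+1$ receives payoff $y$ with probability $|\langle e_{ky}|x\rangle|^2$, paid by player $k+d+1$.

The quantum model with states $|x\rangle\langle x|$ and these measurements is faithful, encodes the bias, and has zero generalisation error.

> **Theorem 6.1 (A constant gap in generalisation error).** On this problem, every noncontextual model has generalisation error at least
> $$1-\gamma-\frac{4\ln d+3}{\sqrt d},$$
> where $\gamma$ is Euler's constant. The uniform guess has error at most $1-\gamma\approx0.4228$.

### 6.2 Bounding the generalisation error

Each outcome probability has the law $\mathrm{Beta}(1,d-1)$, which gives $\Gamma(g)=\ln d+1-\sum_{i\le d}1/i$. This lies between $1-\gamma-1/(2d)$ and $1-\gamma$. It remains to bound the gain of a noncontextual model.

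Given a response $\xi$, let $\bar\xi^k(y)=\frac12\big(\xi^k(y)+\xi^{k+d+1}(-y)\big)$, and put
$$A_\xi=\frac1{d+1}\sum_{k\le d+1}A_k,\qquad A_k=\sum_y\big(d\,\bar\xi^k(y)-1\big)|e_{ky}\rangle\langle e_{ky}|.$$
Then
$$(L-1)\alpha=\mathbb E_x\int\mu_x(\lambda)\,\langle x|A_{\xi(\lambda)}|x\rangle\,d\lambda.$$
The $A_k$ are traceless, and unbiasedness makes them pairwise orthogonal in the Hilbert–Schmidt inner product. Since $\Vert A_k\Vert^2_{\rm HS}\le d(d-1)$, we have $\Vert A_\xi\Vert_{\rm HS}^2\le d$.

Let $a_i$ be the eigenvalues of $A_\xi/(2\sqrt d)$, so that $\sum_ia_i=0$ and $\sum_ia_i^2\le1/4$. Write $x=z/|z|$ for a standard complex Gaussian vector $z$. Then $|z|^2$ is independent of $x$ and has mean $d$. Jensen's inequality gives
$$\mathbb E_x\,e^{\frac{\sqrt d}2\langle x|A_\xi|x\rangle}\le\mathbb E_z\,e^{\frac1{2\sqrt d}\langle z|A_\xi|z\rangle}=\prod_i\frac1{1-a_i}\le e^{\sum_i(a_i+a_i^2)}\le e^{1/4}.$$
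By Lemma 3.5 with $R+1\le2d^2$, and Jensen's inequality once more,
$$e^{\frac{\sqrt d}{2}(L-1)\alpha}\le2d^2e^{1/4}.$$
By (1), $\Gamma\le(4\ln d+2)/\sqrt d$. Subtracting this from $\Gamma(g)$ proves the theorem. ∎

## 7 Outlook

The limit on expressivity found in [1] can cost a noncontextual learner almost all of the available predictive performance. In our examples, abandoning the zero-sum bias does not remove this cost. It comes from the equivalences between preparations, which allow the model to store at most $\ln(R+1)$ nats about its input. Faithful quantum models are subject to the same storage limit, but can use the storage better, by at most a square in score.

Three questions remain open.

1. Is the logarithm in Theorem 3.2 necessary? That is, does every problem satisfy $\alpha_{\rm NC}\ge c\,\alpha_{\rm Q}^2\ln(2/\alpha_{\rm Q})$?
2. Does the exponent $1/4$ in Corollary 3.4 persist for noisy labels?
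3. Can a comparable gap be obtained on data that short circuits can encode? Our quantum examples use amplitude encoding of generic vectors, and we make no claim of a computational advantage.

## Appendix A: The weight of the heaviest block

Here we prove (5). Write $x=z/|z|$ for a standard Gaussian vector $z\in\mathbb R^d$. The variables $Z_j=z^T\Pi_jz-r$ are independent centred $\chi^2_r$ variables. Put $Z_*=\max_jZ_j$. Since $|z|^2$ is independent of $x$ and has mean $Lr$,
$$rW=\mathbb E[Z_*\,|\,x].$$

*Upper bound.* By Jensen's inequality and (4) with $\theta=\beta/4$,
$$\mathbb E\,e^{\theta rW}\le\sum_j\mathbb E\,e^{\theta Z_j}\le L^{9/8}.$$
Hence $\Pr[\theta rW\ge\frac98\ln L+s]\le e^{-s}$ for $s\ge0$. As $W\ge0$, it follows that
$$(\mathbb EW^2)^{1/2}\le\frac{\frac98\ln L+\sqrt2}{\theta r}\le C\beta.$$

*Lower bound.* The probabilities $\Pr[\chi^2_s-s\ge\sqrt s]$ are positive for every integer $s\ge1$, and have a positive limit by the central limit theorem. They are therefore all at least some absolute constant $p_0\in(0,1/e]$.

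Let $b=\lceil\ln L/\ln(1/p_0)\rceil$, so that $1\le b\le r$. Split the $r$ squares in $Z_j$ into $b$ groups, each of size at least $r/(2b)$. By independence of the groups,
$$\Pr\big[Z_j\ge\sqrt{rb/2}\big]\ge p_0^b\ge p_0/L .$$
Thus $Z_*\ge\sqrt{rb/2}$ with probability at least $1-e^{-p_0}$, and so $\mathbb EZ_*^+\ge c\sqrt{r\ln L}$.

For two distinct labels $i$ and $j$ we have $Z_*^-\le Z_i^-\,\mathbf 1[Z_j<0]$. Therefore
$$\mathbb EZ_*^-\le(1-p_0)\,\mathbb EZ_i^-=(1-p_0)\,\mathbb EZ_i^+\le(1-p_0)\,\mathbb EZ_*^+ .$$
We conclude that $\mathbb EW=\mathbb EZ_*/r\ge p_0\,\mathbb EZ_*^+/r\ge c\beta$. ∎
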